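# The Price of Symmetry in Sparse Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

We ask how much can be gained by factorizing a sparse symmetric matrix of order $n$ with unsymmetric pivots. Entries are counted structurally, without regard to cancellation. If the diagonal is free of zeros, the saving in storage is at most a factor $O(\log n)$, and this order is attained by positive definite matrices. For the same class, the largest saving in work lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. For the Kuhn–Tucker matrices of strictly convex quadratic programs, which have a zero diagonal block, the saving in storage over every symmetric factorization with $1\times1$ and $2\times2$ pivots can be $\Omega(n^{1/7})$.

## 1. Introduction

This paper concerns the choice of pivots in the factorization of a sparse symmetric matrix. Our interest comes from the matrices

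$$K=\begin{bmatrix}H&A^{\mathsf T}\\ A&0\end{bmatrix},\qquad H=H^{\mathsf T},\tag{1.1}$$

which occur at each iteration of an active-set method for quadratic programming. The method of Gould (1991) maintains the *second-order condition*, that $A$ has full row rank and $H$ is positive definite on its null space. It uses an unsymmetric LU factorization, because this is easy to update, and Gould remarks that giving up symmetry may even be of benefit when the factors are formed. We ask how large the benefit can be if both kinds of factorization are given their best pivots.

The answer depends upon the zero block. When the diagonal has no zeros, any pivot sequence can be replaced by a diagonal one at the price of a logarithmic factor in the number of entries, and this factor is sometimes needed. For matrices of the form (1.1), the price can be a power of the order.

In Section 2 we discuss earlier work and state our results. Section 3 contains three lemmas on the graph of a pivot sequence, and the upper bounds are proved in Section 4. Positive definite examples follow in Section 5 and examples of the form (1.1) in Section 6. A lemma on combining orderings is proved in an appendix.

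Throughout, $n\ge2$ is the order of the matrix, logarithms are to base 2, and the constants implied by $O$ and $\Omega$ are absolute.

## 2. The basic results

The closest earlier result is that of Golumbic (1978): if a symmetric matrix with nonzero diagonal can be eliminated without fill, then this can be done with diagonal pivots. George (1974) showed that unsymmetric forms of block elimination can save operations on symmetric matrices (see also Duff, Erisman, & Reid, 1986). Marching methods (Bank & Rose, 1977) solve certain symmetric grid problems cheaply by exploiting off-diagonal triangular submatrices.

More recently, Parker, Garcia, & Bent (2026) have exploited block triangular submatrices of Kuhn–Tucker matrices. They show that particular symmetric pivots cause fill which their method avoids, but make no claim about the best ordering. A related question about symmetry arises for the computational graphs of Hessians (Griewank & Walther, 2008). We know of no earlier bounds on the ratio between the best symmetric and the best unrestricted factorization once fill is unavoidable.

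**DEFINITION 2.1** Let a matrix have rows and columns indexed by a set $V$. Its *entries* are the positions of its nonzeros. A *pivot sequence* is a list $\pi=((r_1,c_1),\dots,(r_n,c_n))$ in which the $r_k$ and the $c_k$ each enumerate $V$. At step $k$, the position $(r_i,c_j)$ with $i,j>k$ becomes an entry whenever $(r_i,c_k)$ and $(r_k,c_j)$ are entries. Entries are never removed.

Let $l_k$ be the number of entries $(r_i,c_k)$ with $i>k$, let $u_k$ be the number of entries $(r_k,c_j)$ with $j>k$, and put $d_k=1+l_k+u_k$. The *storage* and the *work* are

$$F(\pi)=\sum_k d_k,\qquad W(\pi)=\sum_k(1+l_k)(1+u_k).$$

The sequence is *admissible* if all its pivots are nonzero in exact arithmetic.

For an admissible sequence, $F$ is the number of entries in the LU factors, and $W$ has the order of $F$ plus the number of arithmetic operations. Both quantities are defined for inadmissible sequences too.

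**DEFINITION 2.2** A sequence is *diagonal* if $r_k=c_k$ for all $k$. It is *symmetric* if it consists of single pivots $(v,v)$ and consecutive pairs $(v,v'),(v',v)$.

A pair represents a $2\times2$ pivot (Bunch & Parlett, 1971; Duff & Reid, 1983), with any zeros on its diagonal exploited. Keeping only one triangle changes the counts by a constant factor, which we ignore.

**THEOREM 2.1** *Let $\pi$ be any pivot sequence for a symmetric matrix with no zero on its diagonal. Then there is a diagonal sequence $\sigma$ for which both*

$$F(\sigma)=O\Big(\sum_k d_k\log 2d_k\Big)=O(\log n)\,F(\pi)\tag{2.1}$$

*and*

$$W(\sigma)=O\big(\sqrt{n\log n}\big)\,W(\pi),\tag{2.2}$$

*where the $d_k$ are those of $\pi$.*

Every diagonal sequence is admissible for a positive definite or quasi-definite matrix (Vanderbei, 1995). This covers Gould's method when the only constraints are simple bounds: once the unit columns of his extended basis matrix have been pivoted, what remains is the positive definite Hessian of the free variables. It also covers (1.1) when $H$ is positive definite and the zero block is replaced by $-\delta I$, $\delta>0$.

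**THEOREM 2.2** *For each of the following statements there are symmetric positive definite matrices of arbitrarily large order, with at most six entries in each row, and admissible sequences $\pi$, such that the statement holds for every admissible symmetric sequence $\sigma$:*

(i) $F(\sigma)=\Omega(\log n)\,F(\pi)$;

(ii) $W(\sigma)=\Omega(\sqrt n)\,W(\pi)$.

Thus (2.1) is sharp, and Golumbic's theorem does not extend to minimum storage even to within a constant factor.

**THEOREM 2.3** *There are matrices* (1.1) *of arbitrarily large order, with $H$ positive definite and $A$ of full row rank, for which*

(i) *some admissible sequence $\pi$ has $F(\pi)=O(n^{10/7})$ and all its elimination multipliers are less than one in modulus;*

(ii) *every admissible symmetric sequence $\sigma$ has $F(\sigma)=\Omega(n^{11/7})$.*

These matrices satisfy the second-order condition, and $\pi$ is the sequence that partial pivoting selects for a suitable column order.

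## 3. Pivot graphs

In this section and the next, the matrix is symmetric and has no zero on its diagonal. Let $G$ be its graph. For $S\subseteq V$, let $N[S]$ consist of $S$ and its neighbours, and put $N(S)=N[S]\setminus S$.

The *pivot graph* $D$ of $\pi$ has *nodes* $1,\dots,n$ and an arc $j\to k$ whenever $c_k\in N[r_j]$. We reserve the word *vertex* for $G$. For a set $X$ of nodes, let $r(X)$ and $c(X)$ be its sets of rows and columns. Let $N^+(X)$ and $N^-(X)$ be its out-neighbours and in-neighbours outside $X$. Then

$$N[r(X)]\subseteq c\big(X\cup N^+(X)\big),\qquad N[c(X)]\subseteq r\big(X\cup N^-(X)\big).\tag{3.1}$$

Interchanging $r$ and $c$ reverses every arc. We call this *transposition*.

Let $X_k$ be the set of nodes reachable from $k$ within $\{1,\dots,k\}$, and $Y_k$ the set from which $k$ is so reachable. Both contain $k$. The path theorem of Rose & Tarjan (1978) gives

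$$u_k=|N^+(X_k)|,\qquad l_k=|N^-(Y_k)|.\tag{3.2}$$

For a diagonal sequence we call $l_k=u_k$ the *degree* of the pivot.

The *treewidth* of a graph is the least possible largest degree over all diagonal sequences (see Bodlaender, 1998). A *bramble* is a family of nonempty connected vertex sets, any two of which meet or are joined by an edge. Seymour & Thomas (1993) proved that a graph of treewidth at least $t$ has a bramble such that every set of at most $t$ vertices misses some member.

Our first lemma says that a set with few neighbours in one direction can be cut off cheaply in both. Write

$$b(X)=\min\{|N^+(X)|,|N^-(X)|\},\qquad \operatorname{core}X=r(X)\cap c(X).$$

**LEMMA 3.1** *For every node set $X$ there is a set $\operatorname{sep}X$ of at most $2b(X)$ vertices with*

$$r(X)\cup c(X)\cup N[\operatorname{core}X]\subseteq\operatorname{core}X\cup\operatorname{sep}X.\tag{3.3}$$

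*There is also a set $S(X)$ of at most $4b(X)$ nodes such that no arc, in either direction, joins $X\setminus S(X)$ to a node outside $X\cup S(X)$.*

*Proof.* By transposition, suppose that $b(X)=|N^+(X)|$. Put $\operatorname{sep}X=c(X\cup N^+(X))\setminus\operatorname{core}X$. Then (3.1) gives (3.3). It also gives

$$|c(X)\setminus r(X)|=|r(X)\setminus c(X)|\le b(X),$$

so $|\operatorname{sep}X|\le2b(X)$.

Let $S(X)$ consist of the nodes whose row or column is in $\operatorname{sep}X$. If $j\in X\setminus S(X)$, both $r_j$ and $c_j$ lie in $\operatorname{core}X$. A node joined to $j$ therefore has its row or column in $N[\operatorname{core}X]$, and so belongs to $X\cup S(X)$. □

Next we show that expensive pivots may be postponed, provided that a few others go with them.

**LEMMA 3.2** *Let $w\ge1$ be an integer, and suppose that $h$ pivots have $\max(l_k,u_k)>w$. Then at most $3h/2$ pivots can be moved to the end of the sequence so that all the others have $l_k,u_k\le26w$ in the new sequence.*

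*Proof.* Each node will be *open*, *marked* or *frozen*. Initially the $h$ given nodes are marked and the rest are open. For an unmarked node $k$, define $X_k'$ and $Y_k'$ in the same way as $X_k$ and $Y_k$, but using only the currently unmarked nodes. Call an open node $k$ *crowded* if $N^+(X'_k)$ or $N^-(Y'_k)$ contains more than $20w$ marked nodes.

While there is a crowded node, take the least one, $k$. Let $X=X_k$ if the first alternative holds, and $X=Y_k$ otherwise. The set $S=S(X)\cup\{k\}$ has at most $4w+1\le5w$ members. Mark the open nodes of $S$ and freeze the open nodes of $X\setminus S$. By Lemma 3.1, no arc ever joins an open node to a frozen one.

A node $j$ frozen in this round satisfies $j<k$, so it was not crowded. After the round, $N^+(X'_j)$ and $N^-(Y'_j)$ therefore each contain at most $25w$ marked nodes. These sets do not change again, since they contain no open nodes and $X'_j,Y'_j$ are frozen.

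At the end, the bound $25w$ thus holds for every unmarked $j$. An unmarked member of $N^+(X'_j)$ exceeds $j$, and so lies in $N^+(X_j)$, which has at most $w$ members. The same applies to $Y'_j$. By (3.2), moving the marked nodes to the end gives the required counts.

It remains to count the marks. Call a marked node *exposed* if an arc joins it to an open node. In each round, the marked nodes that make $k$ crowded are exposed. At most $w$ of them lie outside $X$, and at most $4w+1$ lie in $S$. The rest, at least $15w$ in number, lie in $X\setminus S$ and are never exposed again. After $t$ rounds we have $15wt\le h+5wt$. Hence at most $5wt\le h/2$ marks are added. □

The third lemma bounds treewidth. For other width parameters that are insensitive to the matching of rows with columns, see Hatzel, Rabinovich, & Wiederrecht (2019).

**LEMMA 3.3** *Let $w\ge0$ be an integer and suppose that $\min(l_k,u_k)\le w$ for all $k\le p$. If $X\subseteq\{1,\dots,p\}$ and $b(X)\le w+1$, the subgraph of $G$ induced by $r(X)\cup c(X)$ has treewidth at most $6w+6$.*

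*Proof.* Otherwise the subgraph has a bramble such that every set of at most $6w+7$ vertices misses a member. Call $U\subseteq\{1,\dots,p\}$ *thin* if $b(U)\le w+1$, and *big* if $\operatorname{core}U$ contains a member of the bramble.

By (3.3), a connected set that misses $\operatorname{sep}U$ either lies in $\operatorname{core}U$ or misses $r(U)\cup c(U)$. Hence $X$ is thin and big. Choose a thin, big set $U$ whose largest node is least and, subject to this, whose size is least.

If $|N^+(U)|\le w+1$, let $C$ be a strong component of $D[U]$ that receives no arc from $U\setminus C$. Otherwise choose one that sends no arc to $U\setminus C$. In either case $U_1=U\setminus C$ is thin.

Let $k=\max C$, so that $C\subseteq X_k\cap Y_k$. Put $U_2=X_k\setminus\{k\}$ if $u_k\le w$, and $U_2=Y_k\setminus\{k\}$ otherwise. Then $U_2$ is thin and $U\subseteq U_1\cup U_2\cup\{k\}$. By the choice of $U$, neither $U_1$ nor $U_2$ is big.

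Some member $B$ of the bramble misses

$$\operatorname{sep}U\cup\operatorname{sep}U_1\cup\operatorname{sep}U_2\cup\{r_k\}.$$

It then misses $r(U_1)$ and $r(U_2)$, hence $\operatorname{core}U$, and hence $N[\operatorname{core}U]$. So $B$ neither meets nor is adjacent to the member contained in $\operatorname{core}U$, a contradiction. □

## 4. Restoring symmetry

The logarithm enters in the next lemma. It uses a random ordering in the manner of Cohen (1997) and Călinescu, Karloff, & Rabani (2005).

**LEMMA 4.1** *Let $w\ge1$ be an integer and suppose that $l_k,u_k\le w$ for all but the last $h$ pivots. Then there is a diagonal sequence in which all but the last $z$ pivots have degree at most $15w$, where*

$$z\le2h\big(1+\log(1+w)\big).$$

*Proof.* Let $T$ be the set of the last $h$ nodes, and call the other nodes *early*. For an early node $j$, let $\operatorname{Out}j$ be the set reachable from $j$ in $D-T$, and $\operatorname{In}j$ the set from which $j$ is reachable in $D-T$. Both $N^+(\operatorname{Out}j)$ and $N^-(\operatorname{In}j)$ lie in $T$. Put

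$$P=\{j\text{ early}:|N^+(\operatorname{Out}j)|\le w\},$$

and let $Q$ be the set of remaining early nodes. Then $\operatorname{Out}j\subseteq P$ for $j\in P$, and $\operatorname{In}j\subseteq Q$ for $j\in Q$.

Let $j\in Q$, and let $k$ be the largest node of $\operatorname{Out}j\cup\operatorname{In}j$. If $k$ were in $\operatorname{In}j$, we should have $\operatorname{Out}j\subseteq X_k$, and (3.2) would give $j\in P$. So $k\in\operatorname{Out}j$ and $\operatorname{In}j\subseteq Y_k$. Consequently

$$|N^-(\operatorname{In}j)|\le w\qquad(j\in Q).$$

Thus $Q$ has the transposes of the properties of $P$ that we shall use.

*Strands.* Identify each vertex $v$ with the arc of $D$, possibly a loop, from the node whose row is $v$ to the node whose column is $v$. These arcs form disjoint cycles covering all the nodes. Cutting the cycles at $T$ produces $h$ *strands*, each of which leads from $T$ to $T$ through early nodes. Distinct strands end at distinct nodes. Cycles that miss $T$ are not strands.

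Suppose that $X$ is a set of early nodes with $N^+(X)\subseteq T$. Then $X$ meets the interior of each strand in a final segment, and contains any uncut cycle that it meets. The set

$$\operatorname{ent}X=c(X)\setminus r(X)$$

therefore has exactly one member on each strand meeting $X$, namely the arc by which the strand enters $X$, and has no other members. Each such strand ends in $N^+(X)$. In particular, $\operatorname{Out}j$ meets at most $w$ strands when $j\in P$.

*The vertices to be placed last.* On each strand that meets $P$, call the first node in $P$ a *source*. List the nodes of $P$ as $j_1,j_2,\dots$, with the sources first and in uniformly random order. Put $P_0=\emptyset$ and

$$P_i=\operatorname{Out}j_1\cup\dots\cup\operatorname{Out}j_i,\qquad Z^+=c(T)\cup\bigcup_i\operatorname{ent}P_i.$$

By (3.1),

$$N(r(P_i))\subseteq Z^+\quad\text{for all }i.\tag{4.1}$$

Consider a strand that meets $\operatorname{Out}j$ for exactly $\nu$ sources $j$. The $t$th of these to be listed produces a new entering arc on the strand only if its segment is longer than those of the previous $t-1$. This has probability at most $1/t$. Once all the sources are listed, the segment cannot grow.

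The expected contribution of the strand is therefore at most $\sum_{t\le\nu}1/t\le\log(1+\nu)$. The numbers $\nu$ sum to at most $hw$. By concavity, we may fix the order so that

$$|Z^+|\le h\big(1+\log(1+w)\big).$$

Construct $Z^-$ from $Q$ by transposition, and put $Z=Z^+\cup Z^-$. Notice that $Z^+\subseteq c(T\cup P)$ and $Z^-\subseteq r(T\cup Q)$.

*The components of $G-Z$.* A vertex outside $Z$ is an arc between early nodes. It does not lead from $Q$ to $P$, because $\operatorname{ent}P\subseteq Z^+$. Hence it lies in $r(P)\cup c(Q)$.

Let $R$ be a component of $G-Z$. By transposition, suppose that $R$ meets $r(P)$, and let $i$ be least such that $R$ meets $r(P_i)$. By (4.1), $R\subseteq r(P_i)$ and $N[R]$ misses $r(P_{i-1})$. Thus $R\subseteq r(X)$, where $X=\operatorname{Out}j_i$. By Lemma 3.3, $G[R]$ has treewidth at most $6w+6$.

We claim that $|N(R)|\le3w$. By (3.1), at most $w$ members of $N(R)$ lie outside $c(X)$. Let $v\in N(R)\cap c(X)$. Then $v\in Z$, $v\notin c(T)$ and $v\notin r(P_{i-1})$. There are two possibilities.

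(a) If $v\notin r(P_i)$, then $v\in\operatorname{ent}P_i$.

(b) If $v\in r(P_i)$, then $v\notin Z^-$. So $v\in\operatorname{ent}P_t$ for some $t<i$, and it follows that $v\in\operatorname{ent}P_{i-1}$.

In either case $v$ lies on one of the at most $w$ strands meeting $X$, and each strand supplies at most two such vertices. This proves the claim.

Order each component so as to attain its treewidth, and place $Z$ last. Every vertex outside $Z$ has degree at most $6w+6+3w\le15w$. □

Lemmas 3.2 and 4.1 give a different ordering for each threshold $w$. The next lemma, proved in the appendix, combines these orderings without a further logarithmic loss.

**LEMMA 4.2** *Let $a$ be a positive integer. Suppose that for each $i\ge0$ there is a diagonal sequence $\sigma_i$ in which all but the last $z_i$ pivots have degree less than $a2^i$, and that $z_i=0$ for large $i$. Then there is one diagonal sequence whose degrees $\delta_v$ satisfy*

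$$\sum_v(1+\delta_v)^p=O\Big(a^p\Big(n+\sum_i2^{pi}z_i\Big)\Big)\qquad\text{for }p=1\text{ and }p=2.$$

*Proof of Theorem 2.1.* Let $\tau-1$ be the treewidth of $G$, and let $h_i$ be the number of pivots of $\pi$ with $\max(l_k,u_k)>2^i$. When $2^i<\tau$, apply Lemma 3.2 with $w=2^i$, and then Lemma 4.1 with $w=26\cdot2^i$. This gives a sequence $\sigma_i$ as in Lemma 4.2, with $a=391$ and

$$z_i\le\min\{n,\ 3(i+6)h_i\}.$$

When $2^i\ge\tau$, take an ordering that attains the treewidth, with $z_i=0$. Let $\sigma$ be the sequence given by Lemma 4.2.

Pivot $k$ contributes to $h_i$ only if $2^i<d_k$. Hence

$$\sum_i2^iz_i=O\Big(\sum_kd_k\log2d_k\Big),$$

which proves (2.1). Since $z_i\le n$, and $z_i=0$ when $2^i\ge\tau$, we also have

$$W(\sigma)=O\big(\min\{n\tau^2,\ \tau F(\pi)\log n\}\big).\tag{4.2}$$

We claim that $W(\pi)=\Omega(\tau^3)$. We may suppose that $\tau\ge8$. Put $w=\lfloor(\tau-8)/13\rfloor$, and suppose that at most $w$ pivots have $\min(l_k,u_k)>w$. Move them to the end. By (3.2), all the others then have $\min(l_k,u_k)\le2w$.

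Lemma 3.3, applied to the set of these other pivots, gives an induced subgraph of treewidth at most $12w+6$ which omits at most $w$ vertices. Thus $\tau\le13w+7$, a contradiction. So more than $w$ pivots have $l_k,u_k>w$, and the claim follows.

As $F(\pi)\le W(\pi)$, we conclude from (4.2) that

$$W(\sigma)/W(\pi)=O\big(\min\{n/\tau,\ \tau\log n\}\big)=O\big(\sqrt{n\log n}\big).\qquad\square$$

## 5. Positive definite examples

We apply the marching idea of Bank & Rose (1977) to a stack of expanders. A symmetric ordering must pay for every layer, whereas marching crosses a logarithmic number of layers before its rows become dense.

*Proof of Theorem 2.2.* For some $\varepsilon>0$ and arbitrarily large $m$, there is a cubic graph $\Gamma$ on $m$ vertices with treewidth at least $\varepsilon m$ (Bollobás, 1988; Grohe & Marx, 2009). Let $G$ have vertices $(x,i)$, for $x\in\Gamma$ and $1\le i\le\ell$. Each *layer* $i$ is a copy of $\Gamma$, and $(x,i)$ is also joined to $(x,i+1)$. The matrix is $6I$ minus the adjacency matrix of $G$. It has order $n=\ell m$, and is positive definite by diagonal dominance.

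We first reduce symmetric sequences to diagonal ones. Suppose that an admissible pair $(v,v'),(v',v)$ is used when $v$ and $v'$ have $\delta\le\delta'$ neighbours in the reduced graph. Replace it by $(v,v),(v',v')$. The counts for the first pivot change from $\delta',\delta$ to $\delta,\delta$. Those for the second pivot, and the resulting pattern, are unchanged. So neither $F$ nor $W$ increases.

Under any diagonal sequence, some vertex of each layer has at least $\varepsilon m$ later neighbours in that layer when it is eliminated. These neighbours form a clique in the filled graph, and the vertices of a clique of size $t$ have degrees at least $t-1,t-2,\dots,0$. Hence

$$F(\sigma)=\Omega(\ell m^2),\qquad W(\sigma)=\Omega(\ell m^3).\tag{5.1}$$

To define $\pi$, take $i=1,\dots,\ell-1$ in turn and, for each $x$, pivot on row $(x,i)$ and column $(x,i+1)$. These rows and columns form a lower triangular submatrix with diagonal $-1$, so the pivots are nonzero. The remaining $m\times m$ matrix is nonsingular. Any admissible completion adds at most $m^2$ to $F$ and $m^3$ to $W$.

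During the marching steps, induction shows that fill is confined to the columns of layer 1. Hence $l_k\le5$. It also shows that, when row $(x,i)$ is the pivot row, its other entries lie in columns $(y,1)$ with $y$ at distance at most $i$ from $x$ in $\Gamma$. Indeed, this row is updated only by row $(x,i-2)$ and by the rows $(y,i-1)$ with $y$ equal or adjacent to $x$, where these exist. Thus $u_k\le\min(m,4^i)$.

For $\ell=\lfloor\frac12\log m\rfloor$ we obtain $F(\pi)=O(m^2)$. For $\ell=m$ we obtain $W(\pi)=O(m^3)$. Comparison with (5.1) proves (i) and (ii). □

We make no claim for the numerical stability of these sequences.

## 6. General constraints

We now construct the matrices of Theorem 2.3. Let $d$ be a large power of two, let $\mathbb F$ be the field with $d^3$ elements, and let $J\subseteq\mathbb F$ have $d^2$ elements. The *points* are the $d^5$ members of $J\times\mathbb F$. The *lines* are the graphs over $J$ of the $d^6$ affine functions on $\mathbb F$. Each line has $d^2$ points, and two points lie on at most one line. Fix any $d$-to-one map $\theta$ from the lines onto the points.

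There are $d$ *groups*. Group $j$ has a variable $x_u$ for each $u=(j,\text{line})$, a variable $y_v$ for each $v=(j,\text{point})$, and $d^3$ variables $z_b$. We write $v\in u$ if $v$ is in the group of $u$ and on its line, and $\theta(u)$ for the image of that line. The constraints are

$$x_u+\sum_{v\in u}\alpha_{uv}y_v=0,\qquad y_v+\gamma_v^{\mathsf T}z=0,\tag{6.1}$$

with Lagrange multipliers $\lambda_u$ and $\mu_v$. The vector $\gamma_v$ is supported on the $z$-variables in the group of $v$. We require any $d^3$ of the vectors $\gamma_v$ in a group to be linearly independent.

The Hessian has $\frac12$ on its diagonal. Its only other entries are coefficients $\beta_{uv}$, which couple $x_u$ to $y_v$ for $v=(j,\theta(u))$ in *every* group $j$. All the coefficients $\alpha,\beta,\gamma$ are nonzero and sufficiently small. Thus $H$ is positive definite, $A$ has full row rank, and $n=2d^7+2d^6+d^4$. We label the rows and columns of $K$ by the unknowns $x,y,z,\lambda,\mu$.

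*Proof of Theorem 2.3(i).* The matrix has $O(d^9)$ entries. Pivot in the following five stages.

| Stage | Pivots (row, column) | Location of fill | Amount |
|---|---|---|---|
| 1 | $(x_u,\lambda_u)$ | for each $u$: the $d^2$ rows $y_v$ with $v\in u$; column $x_u$ and the $d$ columns $y_{(j,\theta(u))}$ | $O(d^{10})$ |
| 2 | $(\mu_v,y_v)$ | row $\lambda_u$ and the $z$-columns of its group; the $(y,z)$ block | $O(d^{10})$ |
| 3 | $(\lambda_u,x_u)$ | the $(y,z)$ block | $O(d^{10})$ |
| 4 | $(y_v,\mu_v)$ | the $(z,z)$ block | $O(d^8)$ |
| 5 | $(z_b,z_b)$ | the $(z,z)$ block | $O(d^8)$ |

Hence $F(\pi)=O(d^{10})$. When $\alpha,\beta,\gamma$ vanish, each pivot is $1$ or $\frac12$ and each elimination multiplier is $0$ or $\frac12$. The remaining assertions follow by continuity. □

*Proof of Theorem 2.3(ii).* After each single pivot or pair of $\sigma$, the eliminated rows and columns form the same set $E$, and $K_{EE}$ is nonsingular. Call a group *spent* if $E$ contains at least half of its $\mu_v$. Fix the first $E$ for which either

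(a) $E$ contains at least $d^7/4$ of the $\lambda_u$, or

(b) at least $d/8$ groups are spent.

Then $E$ contains at most $d^7/4+1$ of the $\lambda_u$, and at most $d/8+1$ groups are spent. We show that the reduced matrix at this stage has $\Omega(d^{11})$ entries. All of them are counted in $F(\sigma)$.

*Detecting entries.* Consider the symmetric matrices $K'$ whose pattern is contained in that of $K$. Those for which $\sigma$ is admissible are dense among them, since they are defined by the nonvanishing of polynomials that are nonzero at $K$. By continuity, whenever $K'_{EE}$ is nonsingular, each nonzero of its Schur complement $S$ in $K'$ occupies an entry of our reduced matrix.

For such a $K'$, let

$$\mathcal W=\{w:(K'w)_i=0\text{ for all }i\in E\}.$$

This space has a basis $w^k$, $k\notin E$, in which $w^k$ agrees outside $E$ with the $k$th unit vector. If $K'$ is replaced by $K'+\epsilon\Delta$, then $S_{kk'}$ changes by

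$$\epsilon\,(w^k)^{\mathsf T}\Delta w^{k'}+O(\epsilon^2),\tag{6.2}$$

where the error terms in $\epsilon$ may depend on the matrices. We write $y_v(w)$ for the $y_v$-component of $w$, and similarly for the other unknowns.

Call $u$ *exceptional* if $\lambda_u\in E$ and $x_u\notin E$. The constraint rows of $K_{EE}$ are independent, and the exceptional ones are supported on the $y$-columns. So at most $d^6$ indices are exceptional.

Form $K^0$ from $K$ by setting $\beta=0$, and setting $\alpha_{uv}=0$ whenever $u$ is not exceptional. The constraint rows of $K^0_{EE}$ remain independent, because each altered row has a column $x_u$ in $E$ that occurs in no other constraint. Thus $K^0_{EE}$ is nonsingular, and it remains so if the Hessian is replaced by any positive definite one.

*Case* (a). Obtain $K'$ from $K^0$ by changing the diagonal entries for $z$ to a large number $t$. Let $s$ be supported on the indices $\mu_v\notin E$. Then $(K')^{-1}s\in\mathcal W$, and its primal part minimizes

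$$\tfrac14\|x\|^2+\tfrac14\|y\|^2+\tfrac t2\|z\|^2$$

subject to the first constraints of (6.1), as altered, and to $y_v+\gamma_v^{\mathsf T}z=s_v$. There is a feasible point with $z=0$, so $z\to0$ and $y\to s$ as $t\to\infty$.

For large $t$, the functionals $y_v$ with $\mu_v\notin E$ are therefore independent on $\mathcal W$. A nonzero term in a nonzero maximal minor of the matrix $[y_v(w^k)]$ gives an injection $\phi$ such that

$$y_v(w^{\phi(v)})\ne0\qquad(\mu_v\notin E).$$

Suppose that $x_u,\lambda_u\in E$. Give the coefficients $\alpha_{uv}$ of this one constraint the values $\epsilon a_v$. Eliminating $x_u$ and $\lambda_u$ first adds $\frac12\epsilon^2aa^{\mathsf T}$ to the $(y,y)$ block. By (6.2), $S_{kk'}$ changes by

$$\tfrac12\epsilon^2\,\big(a^{\mathsf T}y(w^k)\big)\big(a^{\mathsf T}y(w^{k'})\big)+O(\epsilon^4).$$

Let $v,v'\in u$ be distinct, with $\mu_v,\mu_{v'}\notin E$, and take $k=\phi(v)$ and $k'=\phi(v')$. Both factors are nonzero linear forms in $a$. Hence $(\phi(v),\phi(v'))$ is an entry. Different triples $(u,v,v')$ give different entries, since two points lie on at most one line.

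At least

$$d^7/4-(d/8+1)d^6-d^6=d^7/8-2d^6$$

indices $u$ in unspent groups have $x_u,\lambda_u\in E$. The points of a uniformly random line are pairwise independent, and each is uniform above its abscissa. In an unspent group, the number of these points with $\mu_v\notin E$ therefore has mean at least $d^2/2$ and variance at most $d^2/4$.

By Chebyshev's inequality, this number is at least $d^2/4$ for all but a fraction $4/d^2$ of the lines. Thus $\Omega(d^7)$ indices $u$ each give $\Omega(d^4)$ entries.

*Case* (b). Each value of $\theta$ is taken by $d^2$ indices $u$. We may therefore choose $d^4$ *anchors* $u$ with $\lambda_u\notin E$ and with distinct values $\theta(u)$. Assign $d^3$ anchors to each group. If $u$ is assigned to group $j$, put $v(u)=(j,\theta(u))$. Obtain $K'$ from $K^0$ by setting $\beta_{u,v(u)}=\eta$ for each anchor, where $\eta\ne0$ is small enough to keep the Hessian positive definite.

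Let $s$ be supported on the anchors' indices $\lambda_u$. Again $(K')^{-1}s\in\mathcal W$. In the corresponding minimization problem, $x_u=s_u$ for each anchor, while $y$ and the other $x_u$ are linear functions of $z$. Apart from a constant, the objective is

$$\tfrac12z^{\mathsf T}Mz-\eta\sum_{u\text{ an anchor}}s_u\gamma_{v(u)}^{\mathsf T}z,$$

with $M$ positive definite. The vectors $\gamma_{v(u)}$ form a basis, so every $z$ is the minimizer for some $s$. The functionals $z_b$ are therefore independent on $\mathcal W$, and there is an injection $\psi$ with $z_b(w^{\psi(b)})\ne0$.

Let $b$ belong to a spent group $j$, and put $k=\psi(b)$. If $v$ is in this group and $\mu_v\in E$, then $y_v(w^k)=-\gamma_v^{\mathsf T}z(w^k)$. By the independence assumption, this vanishes for fewer than $d^3$ such $v$. Consequently at least

$$d^2(d^5/2-d^3)-(d^7/4+1)-d^4=\Omega(d^7)$$

indices $u$ are not anchors, have $\lambda_u\notin E$, and satisfy $y_v(w^k)\ne0$ for $v=(j,\theta(u))$.

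For such an index, let $k_u=x_u$ if $x_u\notin E$, and $k_u=\lambda_u$ otherwise. The pair $x_u,\lambda_u$ is decoupled from the rest of $K'$. Hence $w^{k_u}$ is supported on this pair, and its $x_u$-component is $1$ or $-2$. Setting $\beta_{uv}=\epsilon$ changes $S_{k_uk}$ by

$$\epsilon\,x_u(w^{k_u})\,y_v(w^k)+O(\epsilon^2).$$

So $(k_u,\psi(b))$ is an entry. There are at least $d^4/8$ choices of $b$, and different pairs $(u,b)$ give different entries.

In both cases $F(\sigma)=\Omega(d^{11})=\Omega(n^{11/7})$. □

## 7. Conclusions

For symmetric matrices with no zero on the diagonal, the largest saving in storage obtainable from unsymmetric pivots has order exactly $\log n$. The largest saving in work has order $\sqrt n$, to within a factor $\sqrt{\log n}$ which we have not removed. For the matrices (1.1), an LU factorization can be polynomially smaller than every symmetric factorization with $1\times1$ and $2\times2$ pivots, even for strictly convex problems and under partial pivoting. We do not know the best exponent in this case.

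All these statements compare structural counts for the best orderings. They do not say how closely a practical pivoting rule will approach them.

## Appendix

Here we prove Lemma 4.2. The argument, like that for Lemma 3.2, is related to the marking procedures used to construct protrusion decompositions (see Fomin *et al.*, 2012).

Put $w_i=a2^i$, and let $L_i$ be the set of the last $z_i$ vertices of $\sigma_i$. For $v\notin L_i$, let $X^i_v$ be the component containing $v$ of the subgraph induced by $v$ and its predecessors in $\sigma_i$. Then $|N(X_v^i)|<w_i$. The set $X^i_v$ is the subtree rooted at $v$ in the elimination forest of $G-L_i$ (Liu, 1990).

We construct sets $\Sigma_i\subseteq V\setminus L_i$, all initially empty. At every stage, put $Z_{-1}=V$ and

$$Z_i=\bigcup_{j\ge i}\Big(L_j\cup\Sigma_j\cup\bigcup_{v\in\Sigma_j}N(X^j_v)\Big)\qquad(i\ge0).$$

A *part at level $i$* is one of the trees left when $\Sigma_i$ is deleted from the $i$th forest. Its *weight* is the number of its vertices in $Z_{i-1}$.

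While some part at some level $i$ has weight $m>16w_i$, add to $\Sigma_i$ a vertex whose deletion splits this part into trees of weight at most $m/2$. Every weighted tree has such a vertex. No selection occurs when $16w_i\ge n$, so the process ends, and $Z_i$ is empty for large $i$.

Consider the sum of $\max(0,\text{weight}-8w_i)$ over the parts at level $i$. A part that is split contributes $m-8w_i$ beforehand. Its pieces contribute at most $m-16w_i$, whether none, one or several of them have weight above $8w_i$. So each split reduces the sum by at least $8w_i$.

Each vertex of $Z_{i-1}$ adds at most one to the sum, either initially or when it enters that set. Hence $8w_i|\Sigma_i|\le|Z_{i-1}|$ at the end, and

$$|Z_i|\le z_i+|Z_{i+1}|+\tfrac18|Z_{i-1}|.$$

Multiply by $2^{pi}$ and sum over $i\ge0$. Since $2^{-p}+2^p/8=3/4$ for both $p=1$ and $p=2$, we obtain

$$\sum_{i\ge0}2^{pi}|Z_i|\le\tfrac12n+4\sum_{i\ge0}2^{pi}z_i.\tag{A.1}$$

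Now eliminate $Z_{-1}\setminus Z_0$ first, then $Z_0\setminus Z_1$, and so on, in any order within each set. Let $v\in Z_{i-1}\setminus Z_i$, and let $R$ be the component of $G-Z_i$ containing $v$. Every vertex preceding $v$ lies outside $Z_i$, and every vertex following it lies in $Z_{i-1}$. By (3.2),

$$1+\delta_v\le|N[R]\cap Z_{i-1}|.$$

Let $y$ be the last vertex of $R$ in $\sigma_i$. Then $y\notin L_i\cup\Sigma_i$ and $R\subseteq X_y^i$. If $s\in\Sigma_i$ is a descendant of $y$, the connected set $R$ misses $N(X_s^i)$ and contains $y\notin X_s^i$. So $N[R]$ misses $X_s^i$.

It follows that $N[R]$ is contained in the union of $N(X_y^i)$ and the part at level $i$ containing $y$. Thus $1+\delta_v\le17w_i$, and

$$\sum_v(1+\delta_v)^p\le(17a)^p\sum_{i\ge0}2^{pi}|Z_{i-1}|.$$

The lemma now follows from (A.1). □
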